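\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}

\title{Deterministic MSF in $O(\log n/\log\log n)$ Rounds\\ of the Broadcast Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the broadcast congested clique, each of $n$ nodes knows its incident edges and sends one $O(\log n)$-bit message per round, which all nodes receive. Jurdzi\'nski and Nowicki showed that connected components can be computed in this model deterministically in $O(\log n/\log\log n)$ rounds. They asked whether a minimum spanning forest (MSF) can be found in $o(\log n)$ rounds.

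We extend their theorem to weighted graphs, with the same asymptotic round complexity and without randomness. We give a deterministic algorithm that computes an exact MSF of any graph with $O(\log n)$-bit weights in $O(\log n/\log\log n)$ rounds. This improves on the $O(\log n)$ bound of Bor\r{u}vka's algorithm. As usual in this model, local computation is unrestricted, and one step of our algorithm is an exhaustive search.
\end{abstract}

\section{Introduction}

The congested clique is a model of distributed computing in which all nodes communicate directly, so the only obstacle to fast computation is the size of messages. In its \emph{unicast} variant a node chooses a separate message for every recipient. In its \emph{broadcast} variant all recipients get the same message.

The minimum spanning forest problem illustrates the difference. It takes a constant number of deterministic rounds in the unicast variant~\cite{Now21}. The unicast algorithms move large parts of the graph between nodes, whereas a broadcasting node can name only a constant number of its edges per round. In this paper we show that the logarithmic running time of Bor\r{u}vka's algorithm can nevertheless be beaten deterministically in the broadcast variant.

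\subsection{The model}

There are $n$ nodes with identifiers in $[n]=\{1,\ldots,n\}$, working in synchronous rounds. In a round every node broadcasts one message. The maximum length of a message, called the \emph{bandwidth}, is $O(\log n)$ bits unless stated otherwise. Logarithms without a base are binary.

\paragraph{Graph problems in the congested clique model}
The input is an undirected graph $G(V,E,w)$ on the nodes of the network, with integer weights of $O(\log n)$ bits. A node initially knows $n$, its identifier, the identifiers of its neighbors and the weights of its incident edges. At the end, all nodes must know the same minimum spanning forest of $G$.

\paragraph{Complexity measures}
We count rounds in the worst case. Local computation is not charged.

\subsection{Related work}

In the unicast variant, Lotker et al.~\cite{LPPP05} computed an MSF deterministically in $O(\log\log n)$ rounds. Randomized algorithms with $O(\log\log\log n)$, $O(\log^* n)$ and $O(1)$ rounds followed~\cite{HPPSS15,GP16,JN18}. Nowicki~\cite{Now21} obtained $O(1)$ rounds deterministically.

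In the broadcast variant, Montealegre and Todinca~\cite{MT16} computed a spanning forest deterministically in $\lceil1/\varepsilon\rceil$ rounds with bandwidth $O(n^\varepsilon\log n)$. The work closest to ours is that of Jurdzi\'nski and Nowicki~\cite{JN17}. For a parameter $s$, their deterministic algorithm finds a spanning forest in $O(s+\log_s n)$ rounds with bandwidth $O(\log n)$, which gives $O(\log n/\log\log n)$ rounds. It selects edges by the degrees of components, so the forest need not be minimum. Whether MSF can be solved in $o(\log n)$ rounds is left open there. To our knowledge, $O(\log n)$ has remained the best deterministic bound.

With shared randomness, one round with bandwidth $O(\log^3 n)$ suffices for a spanning forest~\cite{AGM12}, and this bandwidth is optimal~\cite{NY19,Yu21}. Deterministic one-round connectivity requires bandwidth $\Omega(n^{1/3})$~\cite{RT26}. For bandwidth $b$, Pai and Pemmaraju~\cite{PP20} proved that deterministic connectivity takes $\Omega((\log n)/b)$ rounds.

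\subsection{Our results}

We present a deterministic MSF algorithm for the broadcast congested clique that works in $O(\log n/\log\log n)$ rounds (Theorem~\ref{t:main} and Corollary~\ref{c:main}). This answers the above question of~\cite{JN17} and contains their $O(\log n/\log\log n)$ bound as the case of equal weights. For every bandwidth $b\ge\log n$ we obtain $O(1+\log n/\log b)$ rounds (Corollary~\ref{c:band}). Unlike the algorithm of~\cite{JN17}, ours uses exponential local computation, which it needs to find a transmission schedule.

In the unweighted algorithm of~\cite{JN17}, a node postpones at most $s$ edges once and broadcasts them at the end. With weights, a node may have to postpone about $s$ edges in each of $\log_s n$ phases, and broadcasting all of them is no faster than Bor\r{u}vka's algorithm. We overcome this in two steps. First, we show that the postponed edges can be placed in small multigraphs, in which their ends have short names. Second, we discard most of these edges while their owners transmit only a small fraction of the digits of their weights.

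Several ingredients come from earlier work. Our clustering step is a weighted version of the rule of~\cite{JN17} that attaches components to local maxima. Raising the weights of some edges and treating those edges separately is the idea behind the corrupted edges of Chazelle~\cite{Cha00}. Testing a block of edges against all lighter blocks is used in~\cite{HPPSS15}. Our schedules are related to superimposed codes~\cite{KS64} and to nonadaptive conflict resolution~\cite{KG85}. The proofs below are self-contained.

\section{Graph terminology and a tool for filtering edges}\label{s:tools}

We shift the weights to make them positive and append to each weight the identifiers of the endpoints of its edge. The weights are now distinct positive integers of $O(\log n)$ bits, and \emph{a weight determines its edge}. The MSF for these weights is unique and is also an MSF for the original weights. We denote it by $T$ and use the standard cycle property.

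\begin{fact}\label{f:cycle}
An edge $e$ belongs to $T$ iff its endpoints are not joined by a path of edges lighter than $e$. If $T\subseteq E'\subseteq E$, then $T$ is the MSF of $(V,E')$.
\end{fact}

We write $u\sim_\lambda v$ if $u$ and $v$ are joined in $G$ by a path, possibly empty, with all weights at most $\lambda$. By convention, $u\sim_\infty v$ always holds. Each $\sim_\lambda$ is an equivalence relation. Information is \emph{public} if all nodes know it. Choices that depend only on public information are made by a fixed rule, so their outcomes are public as well.

Throughout, $s$ is an integer such that $s\ge16$ and $s^3\le\log_s n$. We put
\[
h=s^3,\qquad M=s^h,\qquad L=\text{the least multiple of $h$ that is at least }2\log_s n+1 .
\]
Then $L\le4\log_s n$, and therefore
\begin{equation}\label{e:short}
sL\log M=s^4L\log s\le4s^4\log n .
\end{equation}

\subsection{The filtering problem}

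In the \emph{filtering problem} we are given multigraphs on pairwise disjoint vertex sets, each with at most $M$ vertices. Loops and parallel edges are allowed. To distinguish these objects from $G$, we call the multigraphs \emph{instances}, their vertices \emph{points}, and their edges \emph{items}. We assume that:
\begin{itemize}[noitemsep,topsep=2pt]
\item each item has an \emph{owner} in $V$, and each node owns at most $sL$ items;
\item the instances and the owners are public;
\item the items have distinct $O(\log n)$-bit \emph{keys}, and each node knows the keys of its own items.
\end{itemize}
An item is \emph{essential} if its ends are not connected by items with smaller keys. In particular, no loop is essential. Broadcasting all keys would take $\Theta(sL)$ rounds. We show that a sparse set containing all essential items can be found faster.

\begin{proposition}\label{p:filter}
In $O(s^{10}+L)$ rounds one can deterministically compute public sets of items $A$ and $B$ such that
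\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item every essential item belongs to $A\cup B$;
\item every node owns fewer than $L$ items of $A$;
\item $B$ is a union of $2s^2$ forests.
\end{enumerate}
\end{proposition}

The proof uses a pruning operation and a schedule, which we describe first.

A list $(S_1,\ldots,S_k)$ of disjoint sets of items of one instance is \emph{sorted} if all keys in $S_i$ are smaller than all keys in $S_j$ whenever $i<j$. To \emph{prune} it, we delete from each $S_i$, simultaneously, the items whose ends are connected by items of $S_1\cup\dots\cup S_{i-1}$. This includes all loops. We then drop the empty sets.

\begin{fact}\label{f:prune}
Pruning a sorted list deletes no essential item. After pruning, any choice of at most one item from each set is a forest. In particular, fewer than $M$ sets remain.
\end{fact}
\begin{proof}
The first claim follows from the definitions. If the chosen items contained a cycle, then the item of this cycle taken from the latest set would have been deleted. Finally, a forest on at most $M$ points has fewer than $M$ items.
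\end{proof}

The filtering algorithm has $s^6$ \emph{steps}, divided into $s^4$ blocks of $s^2$ steps each. Let $g=\lfloor s^6/2\rfloor$. A \emph{schedule} assigns to each item one step in every block. A set of items is \emph{coherent} if there are at most $g$ steps in which some item of the set is scheduled. Single items are coherent, and so are subsets of coherent sets.

An \emph{obstruction} is a nonempty family of pairwise disjoint coherent sets such that:
\begin{itemize}[noitemsep,topsep=2pt]
\item each set lies in one instance and has at least $2s^2$ items;
\item each instance contains at most $M$ of the sets;
\item each node owns either none or at least $L$ of the items in the union of the sets.
\end{itemize}

\begin{lemma}\label{l:schedule}
For any given instances and owners, there is a schedule with no obstruction in which every node has at most $3L$ items scheduled in each step.
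\end{lemma}
\begin{proof}
Choose the step of every item in every block uniformly and independently. The probability that a given node has at least $3L$ items in a given step is at most
\[
\binom{sL}{3L}s^{-6L}\le\Big(\frac{es}{3}\Big)^{3L}s^{-6L}\le s^{-3L}\le n^{-6}.
\]
There are $ns^6\le n^3$ pairs of a node and a step. So the load condition fails with probability at most $n^{-3}$.

Let $\Gamma$ be a set of at most $g$ steps, of which $\gamma_j$ lie in block $j$. By the inequality of arithmetic and geometric means, a given item has all its steps in $\Gamma$ with probability
\[
\prod_{j=1}^{s^4}\frac{\gamma_j}{s^2}\le\Big(\frac{g}{s^6}\Big)^{s^4}\le2^{-s^4}.
\]
There are at most $2^{s^6}$ sets $\Gamma$. Hence a given set of $t\ge2s^2$ items is coherent with probability at most $2^{s^6-ts^4}\le2^{-ts^4/2}$. These events are independent for disjoint sets.

We now count the families with $k$ items in total that meet all requirements of an obstruction except possibly coherence. Their items have at most $k/L$ owners, and the set of owners can be chosen in at most $n^{k/L}\le s^k$ ways. These nodes own at most $sk$ items, so the union of the family can be chosen in at most $2^{sk}$ ways. Each instance contains at most $M$ sets, so the family is then determined by a label from $[M]$ on each of the $k$ items. Thus an obstruction exists with probability at most
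\[
\sum_{k\ge1}\big(s\,2^s\,M\,2^{-s^4/2}\big)^k\le\sum_{k\ge1}4^{-k}=\frac13 .
\]
Here we used $\log M=s^3\log s\le s^4/4$ and $\log s+s+2\le s^4/4$, which hold for $s\ge16$. The two failure probabilities sum to less than one.
\end{proof}

The conditions of Lemma~\ref{l:schedule} do not involve the keys. Therefore all nodes can find the same schedule by exhaustive search, without communication.

We pad the keys with leading zeros and view each of them as a string of $g$ \emph{digits} of $\ell=O(1+(\log n)/g)$ bits. Algorithm~\ref{a:filter} keeps the undeleted items of each instance in a public sorted list of \emph{groups}. Each group has a public \emph{prefix}, a string of digits with which all its keys begin. A group is \emph{open} if its prefix has fewer than $g$ digits. The \emph{next digit} of an item in an open group is the digit that follows the prefix. An item deleted by any pruning is removed from its group permanently.

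\begin{algorithm}[ht]
\caption{Filter}\label{a:filter}
\begin{algorithmic}[1]
\State find a schedule as in Lemma~\ref{l:schedule}
\State put all items of each instance in one group with the empty prefix
\For{each step $t=1,\ldots,s^6$}
  \For{all open groups $S$ simultaneously}
    \State the owners broadcast the next digits of the items of $S$ scheduled in step $t$\label{ln:digits}
    \State arrange these items in a sorted list of sets with equal next digit, and prune it\label{ln:prune}
    \State call the next digits of the remaining sets the \emph{pivots} of $S$
    \State for every item of $S$, its owner broadcasts the \emph{position} of its next digit: the pivot equal to it, or the gap before, between or after the pivots that contains it\label{ln:pos}
    \State split $S$ by position; in a part that corresponds to a pivot, append the pivot to the prefix
  \EndFor
  \State prune the list of groups of each instance
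\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Proposition~\ref{p:filter}]
We run Algorithm~\ref{a:filter}. Splitting groups by position keeps the lists sorted. By Fact~\ref{f:prune}, no essential item is ever deleted, a group has fewer than $M$ pivots in each step, and each instance ends with fewer than $M$ groups.

\smallskip\noindent\textbf{Number of rounds.}
It is public which items a node has to report on, so its reports need no labels. In line~\ref{ln:digits} a node sends at most $3L\ell$ bits. Over all steps this takes $O(s^6(1+L\ell/\log n))=O(s^6+L)$ rounds, because $L=O(\log n)$. In line~\ref{ln:pos} an item has fewer than $2M$ possible positions. So a node sends $O(sL\log M)$ bits, which takes $O(s^4)$ rounds per step by~\eqref{e:short}. The total is $O(s^{10}+L)$.

\smallskip\noindent\textbf{Every final group is coherent.}
A group that is not open consists of a single item, since keys are distinct. Let $S$ be an open final group. At each earlier time, $S$ was contained in a single open group. Let $\Gamma$ be the set of steps in which the prefix of the group containing $S$ grew. Then $|\Gamma|<g$. Suppose that an item of $S$ is scheduled in step $t$. It survived line~\ref{ln:prune} of that step, so its next digit was a pivot and was appended to its prefix. Hence $t\in\Gamma$, and $S$ is coherent.

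\smallskip\noindent\textbf{The sets $A$ and $B$.}
Initially all surviving items are unassigned. The nodes apply the following rules locally for as long as possible.
\begin{itemize}[noitemsep,topsep=2pt]
\item If a node owns at least one and fewer than $L$ unassigned items, assign them all to $A$.
\item If a group has at least one and fewer than $2s^2$ unassigned items, assign them all to $B$.
\end{itemize}
If some items remained unassigned, then the nonempty unassigned parts of the groups would form an obstruction. So all surviving items are assigned, which gives (a). Each node and each group is used at most once. This gives (b), and shows that $B$ has fewer than $2s^2$ items in each group. Number these items within each group. By Fact~\ref{f:prune}, the items with a given number form a forest in each instance. The instances are disjoint, so (c) follows.
\end{proof}

\section{Minimum spanning forest in the broadcast congested clique}

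We first build a hierarchy of clusters with $L$ levels, in $O(L)$ rounds. We then use it to reduce MSF to the filtering problem. The edges of $T$ that are still unknown after filtering are broadcast in a final part which, following~\cite{JN17}, we call the playoff.

\subsection{A hierarchy of clusters}

For $i=0,\ldots,L$ we compute a public partition $\mathcal C_i$ of $V$ into \emph{clusters of level $i$}, and a public \emph{threshold} $\tau_i(v)$ for each node $v$. The cluster of level $i$ containing $v$ is denoted by $C_i^v$. Clusters of different levels are regarded as different objects, even if they are equal as sets. The partition $\mathcal C_0$ consists of singletons, and $\tau_0(v)=0$.

A cluster need not be a fragment of $T$, or even connected. Instead, each node $v$ will be joined to a common anchor of its cluster by edges of weight at most $\tau_i(v)$. Accordingly, we define the \emph{raised weight} of an edge $e=\{u,v\}$ and the distance from a node $v$ to a cluster $Y\in\mathcal C_i$ by
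\[
w_i(e)=\max\{w(e),\tau_i(u),\tau_i(v)\},\qquad
d_i(v,Y)=\min\{w_i(\{v,u\}) : u\in Y,\ \{v,u\}\in E\}.
\]
Here $\min\emptyset=\infty$, and $Y=C_i^v$ is allowed. Let $\sigma_i(v)$ be the $s$th smallest of the values $d_i(v,Y)$, $Y\in\mathcal C_i$, counted with multiplicity. If fewer than $s$ of them are finite, let $\sigma_i(v)=\infty$. Node $v$ can compute all these values locally.

Phase $i$ (Algorithm~\ref{a:phase}) builds level $i+1$ from level $i$ in three rounds.

\begin{algorithm}[ht]
\caption{Phase$(i)$}\label{a:phase}
\begin{algorithmic}[1]
\State \textbf{Round 1:} each node $v$ broadcasts $\sigma_i(v)$
\State for $X\in\mathcal C_i$, let $\sigma(X)=\min_{v\in X}\sigma_i(v)$, and let $z_X\in X$ attain this minimum
\State call $X$ \emph{active} if $\sigma(X)<\infty$; order the active clusters by increasing $(\sigma(X),z_X)$
\State for active $X$, let $N(X)=\{Y\in\mathcal C_i: d_i(z_X,Y)\le\sigma(X)\}$ \Comment{known to $z_X$}
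\State \textbf{Round 2:} each node $u$ broadcasts the first active $X$ such that $\{u,z_X\}\in E$ and $w_i(\{u,z_X\})\le\sigma(X)$, if there is one
\State let $f(Y)$ be the first cluster broadcast by a node of $Y$ \Comment{the first $X$ with $Y\in N(X)$}
\State \textbf{Round 3:} for active $X$, node $z_X$ broadcasts $p(X)$, the first cluster in $\{f(Y):Y\in N(X)\}$
\State call an active $X$ a \emph{root} if $p(X)=X$
\State for each root, form a \emph{class} of the active clusters that reach it by iterating $p$; the inactive clusters form one more class
\State split each class of $k$ clusters into $\lceil k/s\rceil$ parts of at most $s$ clusters each
\State let the unions of these parts be the clusters of $\mathcal C_{i+1}$
\State $\tau_{i+1}(v)\gets\max\{\tau_i(v),\sigma(C_i^v)\}$ for each $v\in V$
\end{algorithmic}
\end{algorithm}

If $Y\in N(X)$, then $f(Y)$ equals or precedes $X$. Thus $p(X)$ equals or precedes $X$, and iterating $p$ always leads to a root. Thresholds and raised weights are nondecreasing in $i$. By induction, each threshold, raised weight and distance is $0$, $\infty$, or the weight of an edge of $G$.

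For $i<L$, let
\[
\Lambda_i(v)=\{Y\in\mathcal C_i: d_i(v,Y)<\tau_{i+1}(v)\}.
\]
These are the clusters that the threshold of $v$ overtakes in phase $i$.

\begin{lemma}\label{l:hier}
The hierarchy has the following properties.
\begin{enumerate}[label=(\alph*),noitemsep,topsep=2pt]
\item Each $X\in\mathcal C_i$ has an \emph{anchor} $\alpha(X)\in V$ such that $v\sim_{\tau_i(v)}\alpha(X)$ for all $v\in X$. Consequently, $v\sim_{d_i(v,Y)}\alpha(Y)$ for all $v\in V$ and $Y\in\mathcal C_i$.
\item $\tau_L(v)=\infty$ for all $v\in V$.
\item $|\Lambda_i(v)|<s$ for all $v\in V$ and $i<L$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The second claim follows from the first and the definition of $d_i$. We prove the first by induction. At level $0$ take $\alpha(\{v\})=v$.

Consider phase $i$, an active cluster $X$, and $Y\in N(X)$. We have $\tau_i(z_X)\le d_i(z_X,Y)\le\sigma(X)$, and so
\[
\alpha(X)\sim_{\sigma(X)}z_X\sim_{\sigma(X)}\alpha(Y).
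\]
The sets $N(X)$ and $N(p(X))$ have a common element, and $\sigma(p(X))\le\sigma(X)$. Hence $\alpha(X)\sim_{\sigma(X)}\alpha(p(X))$. Iterating, we get $\alpha(X)\sim_{\sigma(X)}\alpha(R)$ for the root $R$ of the class of $X$. We give the anchor $\alpha(R)$ to all new clusters formed from this class. Then $v\sim_{\tau_{i+1}(v)}\alpha(R)$ for each $v\in X$. Nodes of inactive clusters get the threshold $\infty$, so their new anchors may be arbitrary.

(b) Let $k_i=|\mathcal C_i|$. For a root $R$ we have $|N(R)|\ge s$, and $f(Y)=R$ for all $Y\in N(R)$. So the sets $N(R)$ of distinct roots are disjoint, and there are at most $k_i/s+1$ classes. If $k_i\ge s$, then
\[
k_{i+1}\le 2k_i/s+1\le3k_i/s\le k_i/\sqrt s .
\]
Therefore $k_i<s$ for some $i\le2\log_s n\le L-1$. In that phase all values $\sigma_i(v)$ are infinite, so all thresholds become infinite.

(c) If $\tau_{i+1}(v)=\tau_i(v)$, then $\Lambda_i(v)$ is empty, because $d_i(v,Y)\ge\tau_i(v)$ for all $Y$. Otherwise $\tau_{i+1}(v)=\sigma(C_i^v)\le\sigma_i(v)$, and fewer than $s$ clusters are at distance less than $\sigma_i(v)$ from $v$.
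\end{proof}

The anchors and the paths leading to them are used only in the analysis.

\subsection{Reduction to the filtering problem}\label{s:reduction}

For $i<L$, the set of \emph{candidates} of a node $v$ in phase $i$ is
\[
K_i(v)=\{e\in E : v\in e\text{ and } w(e)=d_i(v,Y)\text{ for some }Y\in\Lambda_i(v)\}.
\]
By Lemma~\ref{l:hier}(c), $|K_i(v)|<s$. An edge $e\in K_i(v)$ satisfies $\tau_i(v)\le w(e)<\tau_{i+1}(v)$, so the sets $K_i(v)$ of one node are disjoint. We now give the candidates short names.

Divide the phases into $L/h$ \emph{stages}. For $c\in\{0,h,\ldots,L-h\}$, stage $c$ consists of the phases $c,\ldots,c+h-1$. For each stage $c$, a node $v$ has the following \emph{ports}. Each port is a pair consisting of a cluster of level $c$ and a number.
\begin{itemize}[noitemsep,topsep=2pt]
\item The pair $(C_c^v,\tau_c(v))$ is a port.
\item Suppose that the threshold of $v$ grows during the stage, and let $j$ be the \emph{last} phase of the stage with $\tau_{j+1}(v)>\tau_j(v)$. For each $Y\in\Lambda_j(v)$, choose a cluster $Z\subseteq Y$ of level $c$ that minimizes $d_c(v,Z)$. The pair $(Z,d_c(v,Z))$ is a port.
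\end{itemize}
A node has at most $s$ ports per stage, and so at most $L/s^2$ ports in total. All ports will be broadcast. By Lemma~\ref{l:hier}(a),
\begin{equation}\label{e:port}
v\sim_\lambda\alpha(Z)\quad\text{for every port $(Z,\lambda)$ of $v$.}
\end{equation}

Let $Z$ and $Z'$ be clusters of level $c$, possibly equal, that lie in the same cluster of level $c+h$. An edge $e$ \emph{links} $Z$ and $Z'$ if one endpoint of $e$ has a port $(Z,\lambda)$ and the other has a port $(Z',\lambda')$, with $\lambda,\lambda'<w(e)$. Once the ports are public, both endpoints of an edge know which pairs it links.

\begin{fact}\label{f:link}
Suppose that $e\in T$ links $Z$ and $Z'$. Then there is no sequence $Z=Z_0,\ldots,Z_k=Z'$, $k\ge0$, in which every two consecutive clusters are linked by an edge lighter than $e$.
\end{fact}
\begin{proof}
If $e'$ links $Z_{j-1}$ and $Z_j$, then $\alpha(Z_{j-1})\sim_{w(e')}\alpha(Z_j)$ by~\eqref{e:port}. So such a sequence would join $\alpha(Z)$ and $\alpha(Z')$ by edges lighter than $e$. By~\eqref{e:port}, the endpoints of $e$ are joined to these anchors by edges lighter than $e$ as well. This contradicts Fact~\ref{f:cycle}.
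\end{proof}

We call an edge \emph{announced} if its weight is one of the values $\sigma_i(v)$ or the number in one of the ports. Since a weight determines its edge, all announced edges become public. Every finite positive threshold is the weight of an announced edge.

The next lemma is the reason why a node needs ports for only one phase of each stage.

\begin{lemma}\label{l:cover}
Let $e\in T$ be an edge that is not announced. Then there are a stage $c$, a phase $i$ of this stage and an endpoint $v$ of $e$ such that $e\in K_i(v)$ and $e$ links two clusters of level $c$.
\end{lemma}
\begin{proof}
We have $w_0(e)=w(e)$ and $w_L(e)=\infty$. Let $i<L$ be the largest index with $w_i(e)=w(e)$. Then $e=\{u,v\}$ for some $v$ with $\tau_{i+1}(v)>w(e)$. Since $d_i(v,C_i^u)\le w(e)$, we have $C_i^u\in\Lambda_i(v)$. Also $\tau_i(u)\le w(e)$, and this inequality is strict because $e$ is not announced. If $d_i(v,C_i^u)<w(e)$, then Lemma~\ref{l:hier}(a) joins both $u$ and $v$ to $\alpha(C_i^u)$ by edges lighter than $e$, contradicting Fact~\ref{f:cycle}. Thus $d_i(v,C_i^u)=w(e)$, and $e\in K_i(v)$.

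Let $c$ be the stage containing phase $i$. Then $w_c(e)=w(e)$. Let $j$ be the last phase of this stage with $w_{j+1}(e)>w_j(e)$; it exists because $i$ is such a phase. Since $w_{j+1}(e)>w(e)$, we have $w_{j+1}(e)=\tau_{j+1}(z)$ for an endpoint $z$ of $e$, which may be either $u$ or $v$. Let $y$ be the other endpoint. Then
\[
\tau_j(z)\le w_j(e)<\tau_{j+1}(z)
\qquad\text{and}\qquad
\tau_{c+h}(z)\le w_{c+h}(e)=w_{j+1}(e)=\tau_{j+1}(z).
\]
So $j$ is the last phase of the stage in which the threshold of $z$ grows. Moreover, $d_j(z,C_j^y)\le w_j(e)<\tau_{j+1}(z)$, so $C_j^y\in\Lambda_j(z)$. Hence $z$ has a port $(Z,\lambda)$ of stage $c$ with $Z\subseteq C_j^y$ and
\[
\lambda\le d_c(z,C_c^y)\le w_c(e)=w(e).
\]
The node $y$ has the port $(C_c^y,\tau_c(y))$, and $\tau_c(y)\le w(e)$. Since $e$ is not announced, both $\lambda$ and $\tau_c(y)$ are strictly smaller than $w(e)$. Finally, $Z$ and $C_c^y$ both lie in $C_j^y\subseteq C_{c+h}^y$. So $e$ links them.
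\end{proof}

We can now define the input of the filtering problem.
\begin{itemize}[noitemsep,topsep=2pt]
\item There is an instance for each stage $c$ and each cluster $U$ of level $c+h$. Its points are the clusters of level $c$ contained in $U$. There are at most $s^h=M$ of them.
\item Let $i$ be a phase of stage $c$, and let $e\in K_i(v)$. If $e$ links some pair of clusters of level $c$, then $v$ chooses one such pair and creates an item with these ends. We say that the item \emph{represents} $e$.
\item The owner of this item is $v$. Its key is $2w(e)$ if $v$ is the endpoint of $e$ with the smaller identifier, and $2w(e)+1$ otherwise.
\end{itemize}
The keys are distinct, and each node owns at most $sL$ items.

To make the instances public, each node broadcasts a table with $s$ entries per phase. An entry is empty or describes one item. One end of the item is the cluster of a port of the owner, and is given by the index of this port. The other end is given by its index among the points of the same instance. An entry thus has $O(\log M)$ bits, and by~\eqref{e:short} the tables take $O(s^4)$ rounds.

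\subsection{Minimum spanning forest algorithm}

Algorithm~\ref{a:msf} combines the above parts. A single node may own many items of the set $B$ from Proposition~\ref{p:filter}. For this reason, the playoff distributes the work for $B$ by orienting forests, regardless of ownership.

\begin{algorithm}[ht]
\caption{BroadcastMSF$(s)$}\label{a:msf}
\begin{algorithmic}[1]
\For{$i=0,\ldots,L-1$}
  \State Phase$(i)$
\EndFor
\State each node broadcasts its ports, and then its table of items (Section~\ref{s:reduction})
\State compute the sets $A$ and $B$ of Proposition~\ref{p:filter}
\State split $B$ into $2s^2$ forests, root their trees, and \emph{charge} each item to its child end
\State \textbf{Playoff, part 1:} each node broadcasts the edges represented by its items in $A$
\State \textbf{Playoff, part 2:} for each port $(Z,\lambda)$ of a node $v$ and each item $\{Z,Z'\}$ charged to $Z$, node $v$ broadcasts its lightest incident edge that links $Z$ and $Z'$, if there is one
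\State output the MSF of the announced edges together with the edges broadcast in the playoff
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:main}
Let $s\ge16$ be an integer with $s^3\le\log_s n$. Algorithm~\ref{a:msf} deterministically computes a minimum spanning forest of an $n$-node graph with $O(\log n)$-bit weights in $O(s^{10}+\log_s n)$ rounds of the broadcast congested clique with unrestricted local computation.
\end{theorem}
\begin{proof}
\noindent\textbf{Number of rounds.}
The phases take $3L$ rounds, the ports take at most $L/s^2$ rounds, and the tables take $O(s^4)$ rounds. Filtering takes $O(s^{10}+L)$ rounds. The first part of the playoff takes fewer than $L$ rounds, by Proposition~\ref{p:filter}(b). In the second part, a node has at most $L/s^2$ ports and a point is charged at most $2s^2$ items, so $2L$ rounds suffice. As $L\le4\log_s n$, the bound follows.

\smallskip\noindent\textbf{Correctness.}
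All edges used in the last line are edges of $G$. By Fact~\ref{f:cycle}, it suffices to show that every edge $e\in T$ that is not announced is broadcast in the playoff.

By Lemma~\ref{l:cover}, some item represents $e$. Take such an item with the smallest key, and let $Z$ and $Z'$ be its ends. Every item with a smaller key represents an edge lighter than $e$, and that edge links the ends of the item. By Fact~\ref{f:link}, the chosen item is essential. So it belongs to $A\cup B$.

If it belongs to $A$, then its owner broadcasts $e$ in the first part of the playoff. Otherwise it is charged to one of its ends, say $Z$. Since $e$ links $Z$ and $Z'$, some endpoint $v$ of $e$ has a port with the cluster $Z$. By Fact~\ref{f:link}, no edge lighter than $e$ links $Z$ and $Z'$. Hence $v$ broadcasts $e$ in the second part of the playoff.
\end{proof}

Take $s=\lfloor(\log n)^{1/11}\rfloor$. The assumptions of Theorem~\ref{t:main} hold once $n$ exceeds an absolute constant, and for smaller $n$ we run Bor\r{u}vka's algorithm. Since $s^{10}\le(\log n)^{10/11}$ and $\log s=\Theta(\log\log n)$, we get our main result.

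\begin{corollary}\label{c:main}
A minimum spanning forest of a graph with $O(\log n)$-bit weights can be computed deterministically in $O(\log n/\log\log n)$ rounds of the broadcast congested clique with unrestricted local computation.
\end{corollary}

For longer messages, this bound can be combined with the multiway merging of Lotker et al.~\cite{LPPP05}.

\begin{corollary}\label{c:band}
In the same setting with bandwidth $b\ge\log n$, a minimum spanning forest can be computed deterministically in $O(1+\log n/\log b)$ rounds.
\end{corollary}
\begin{proof}
For $b\le\log^2n$ this is Corollary~\ref{c:main}. Otherwise let $d=\lfloor b/\log n\rfloor$, so that $d+1\ge\sqrt b$. We maintain a public partition of $V$ into \emph{fragments}, that is, subtrees of $T$, starting from singletons. In $O(1)$ rounds, each node broadcasts its lightest edge to each of its $d$ nearest other fragments, or to all adjacent ones if there are fewer.

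Let $U$ be a union of at most $d$ fragments, and let $\{v,u\}$ with $v\in U$ be the lightest edge leaving $U$. Every fragment nearer to $v$ than the fragment of $u$ lies in $U$, so this edge was broadcast. The nodes can therefore merge fragments locally along lightest outgoing edges, until every new fragment with an outgoing edge contains more than $d$ old ones. After $O(1+\log n/\log(d+1))$ repetitions, no fragment has an outgoing edge.
\end{proof}

\section{Conclusions}

We have shown that the deterministic $O(\log n/\log\log n)$ bound for connected components in the broadcast congested clique also holds for exact minimum spanning forests with $O(\log n)$-bit weights. We did not optimize the exponent of $s$ in Theorem~\ref{t:main}, since it affects only the constant in Corollary~\ref{c:main}.

All local computation in the algorithm takes polynomial time, except for the search for the schedule of Lemma~\ref{l:schedule}. We do not know how to construct such a schedule deterministically in polynomial time. It would also be interesting to know whether the total number of bits sent by a node, which is $O(\log^2n/\log\log n)$ here, can be reduced substantially without randomness.

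\end{document}
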